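\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The cost of integer sample sizes in\\ optimal equal-precision allocation in subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-stage sampling with $m$ primary and $n$ secondary units, the best precision that all subpopulations can share is an eigenvalue of a matrix built from population quantities. The allocation which attains it is not integer. We ask how close to the eigenvalue an integer allocation can come, when the number of secondary units per primary unit is constant within strata. For typical populations we find the exact order of the loss, for all $n\ge m$ and every design with at least two strata. If the subpopulations do not all have the same number of strata, and the smallest number is $H_*$, the order is
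$$m^{-2}+(m/n)^2+n^{-2H_*/(2H_*+1)}.$$
The last term has no counterpart in single-stage sampling and comes from the geometry of numbers. No rule which moves each sample size by a bounded amount attains this order. We also show that, whenever the eigenvector allocation takes at least one secondary unit per primary unit, its precision is attained in integers once both budgets are multiplied by $(4+3\sqrt2)/8\approx1.03$, up to explicit additive terms. This factor is sharp. The exact integer problem is NP-hard.
\end{abstract}

\section{Introduction}
Let a population be split into subpopulations $U_1,\ldots,U_d$. Suppose that $x_j$ primary sampling units (PSU's) are drawn from $U_j$, and then $z_j$ secondary sampling units (SSU's) from each of them. We call $z_j$ the \emph{take}. For standard schemes the squared coefficient of variation of the estimator in $U_j$ has the form
$$
T_j=\tfrac1{x_j}\left(A_j+\tfrac{B_j}{z_j}\right)-c_j .
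$$
Suppose that the survey can afford $m$ PSU's and $n$ SSU's, and write $k=n/m$. Over real $x_j,z_j$, the minimum of $\max_jT_j$ is attained when all $T_j$ are equal, and it is the largest eigenvalue $\lambda$ of a $d\times d$ matrix. In a survey, however, $x_j$ and $z_j$ are integers. How far above $\lambda$ is the best precision that can actually be obtained?

A maximum is not smooth at its minimizer, so one may expect a loss of order $1/m+1/k$. For a smooth unconstrained criterion one would expect $1/m^2+1/k^2$. In general neither is right. For $d=2$ and $k$ comparable to $m$, the typical loss is of order $m^{-6/5}$.

The eigenvalue solution goes back to Niemiro and Weso\l owski (2001). We use the general form, with strata inside subpopulations, due to Weso\l owski and Wieczorkowski (2017), referred to below as WW. Further developments are in Khan and Weso\l owski (2019) and Weso\l owski (2019). These papers optimize over real sample sizes.

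Integer allocation is well understood for one stage and one population. Exact algorithms were given by Wright (2012) and by Friedrich, M\"unnich, de Vries and Wagner (2015). Weso\l owski, Wieczorkowski and W\'ojciak (2024) report that little is lost there by rounding the real solution. In the design of experiments, Pukelsheim and Rieder (1992) bounded the loss from rounding to $m$ observations by $O(1/m)$ in general and by $O(1/m^2)$ for differentiable criteria. For two stages and a single cost constraint there is the rule of Cameron (1951), see also Cochran (1977), Ch.~10.6, which rounds the take at the geometric mean of the neighbouring integers. These results do not cover two budgets, one of them bilinear, combined with equal precision. We know of no earlier study of this integer problem.

Our main result, Theorem \ref{main}, gives matching upper and lower bounds for the loss, uniformly in $m$ and $n$. The upper bound applies the flatness theorem to a thin neighbourhood of the real optimum. This way of locating lattice points near a curved boundary is known, see B\'ar\'any and Larman (1998) for the ball. Here the work lies in identifying all directions in which the neighbourhood can be flat. Theorem \ref{sharp} is a bound with a sharp constant, meant for small takes.

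Section 2 introduces the method in the single-stage case, where the answer is the expected one. Section 3 contains the results for two stages. Section 4 gives numerical examples, and Section 5 states what remains open.

\section{Integer equal-precision allocation in single-stage sampling}
Throughout, $S_j$ is the set of strata of $U_j$, and
$$H_j=\#S_j,\qquad H=\sum_jH_j,\qquad H_*=\min_jH_j .$$
Strata are indexed by $s$. In a formula containing both $s$ and $j$ it is understood that $s\in S_j$. We write $p(S_j)=\sum_{s\in S_j}p_s$. The numbers $c_1,\ldots,c_d\ge0$ are fixed.

Consider $T_j=\sum_{s\in S_j}A_s/x_s-c_j$ under the constraint $\sum_sx_s\le m$, where $A_s>0$. Put $\alpha_s=A_s/m$ and $a_j=\sum_{s\in S_j}\sqrt{\alpha_s}$. The real optimum is the largest eigenvalue $\lambda$ of $aa^T-\mathrm{diag}(c)$, see WW, Th.~2.1. The \emph{integer loss} is
$$
\Delta=\min\,\max_jT_j-\lambda,
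$$
where the minimum is over positive integer allocations within the budget.

For special populations the real optimum happens to be integer, so a lower bound on $\Delta$ can hold only for typical ones. We therefore let $\alpha$ have an arbitrary absolutely continuous distribution, not depending on the budget. We say that $\Delta$ is \emph{of exact order} $E$ if for every $\delta>0$ there is $C$ such that, for all budgets under consideration,
\begin{equation}\label{order}
\mathbb P\left(E/C\le\Delta\le CE\right)\ge1-\delta .
\end{equation}

\begin{theorem}\label{one}
Let $d\ge2$. For integers $m\ge H$ the single-stage integer loss is of exact order $1/m$.
\end{theorem}

\begin{proof}
By the Perron--Frobenius theorem $\lambda$ is simple and has a positive unit eigenvector $v$. Put $P=a^Tv$, $p_s=v_j\sqrt{\alpha_s}/P$ and $\xi_s=x_s/m$, so that $\sum_sp_s=1$. The eigenvalue equation gives $(\lambda+c_j)v_j^2=P^2p(S_j)$. Hence $T_j-\lambda=P^2f_j/v_j^2$, where
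$$
f_j=\sum_{s\in S_j}\left(\tfrac{p_s^2}{\xi_s}-p_s\right)=-\ell_j+\sum_{s\in S_j}\tfrac{(\xi_s-p_s)^2}{\xi_s},\qquad \ell_j=\sum_{s\in S_j}(\xi_s-p_s).
$$
The factors $P^2/v_j^2$ do not depend on $m$, so it is enough to study $\max_jf_j$.

The allocation $x_s=\lfloor(m-H)p_s\rfloor+1$ is within the budget. It satisfies $mp_s-x_s\le Hp_s$ and $mp_s\le(H+1)x_s$. Therefore $f_j\le H(H+1)/m$.

Conversely, let all $f_j\le\varepsilon$. Then $\ell_j\ge-\varepsilon$ and $\sum_j\ell_j\le0$, so $|\ell_1|\le d\varepsilon$. Thus $p(S_1)$ is within $d\varepsilon$ of a multiple of $1/m$. Such $p$ form a subset of the simplex of Lebesgue measure $O(m\varepsilon)$. Finally, $\alpha_s=p_s^2(\lambda+c_j)/p(S_j)$ expresses $\alpha$ as a smooth function of the $H$ free coordinates of $(p,\lambda)$. Such a function maps null sets to null sets, so the law of $p$ is absolutely continuous. Sets of small measure therefore have small probability.
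\end{proof}

\begin{remark}\label{why}
Stratification does not help here, because $\ell_j$ depends only on the total sample size in $U_j$. With two stages, different sample sizes enter the analogue of $\ell_j$ with incommensurable coefficients, and their effects can be made to cancel almost exactly.
\end{remark}

\section{Integer equal-precision allocation in two-stage sampling}
\subsection{The minimization problem}
Let $A_s,B_s>0$. We minimize the largest of
\begin{equation}\label{T}
T_j=\sum_{s\in S_j}\tfrac1{x_s}\left(A_s+\tfrac{B_s}{z_s}\right)-c_j,\qquad j=1,\ldots,d.
\end{equation}
An allocation $(x,z)$ with positive coordinates is \emph{admissible} if
$$
\sum_sx_s\le m,\qquad\sum_sx_sz_s\le n .
$$
Put $k=n/m$, $\alpha_s=A_s/m$, $\beta_s=B_s/n$, and
$$
a_j=\sum_{s\in S_j}\sqrt{\alpha_s},\qquad b_j=\sum_{s\in S_j}\sqrt{\beta_s},\qquad D=aa^T+bb^T-\mathrm{diag}(c).
$$
Let $\lambda$ be the largest eigenvalue of $D$ and $v$ its positive unit eigenvector. Both are continuous in $(\alpha,\beta)$. With $P=a^Tv$ and $Q=b^Tv$ define
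$$
p_s=\tfrac{v_j\sqrt{\alpha_s}}P,\qquad q_s=\tfrac{v_j\sqrt{\beta_s}}Q,\qquad t_s=\tfrac{q_s}{p_s},\qquad\theta=\tfrac{P^2}{Q^2}.
$$
Then $p$ and $q$ are probability vectors, and the allocation of WW, Th.~3.1, is $x_s^*=mp_s$, $z_s^*=kt_s$. For any allocation we write $\xi_s=x_s/m$ and $\eta_s=x_sz_s/n$. As before, $\Delta$ is the minimum of $\max_jT_j-\lambda$ over admissible integer allocations.

\begin{proposition}\label{id}
For every allocation $T_j-\lambda=Q^2f_j/v_j^2$, where
\begin{equation}\label{f}
f_j=-\ell_j+\sum_{s\in S_j}\left(\theta\tfrac{(\xi_s-p_s)^2}{\xi_s}+\tfrac{(\eta_s-q_s)^2}{\eta_s}\right),\qquad
\ell_j=\sum_{s\in S_j}\big(\theta(\xi_s-p_s)+\eta_s-q_s\big).
\end{equation}
If the law of $(\alpha,\beta)$ is absolutely continuous, so is the law of $(p,q,\theta)$ on the product of two simplices and a half-line.
\end{proposition}

\begin{proof}
Multiplying the $j$th row of $Dv=\lambda v$ by $v_j$ gives
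$$(\lambda+c_j)v_j^2=P^2p(S_j)+Q^2q(S_j).$$
Also $v_j^2\alpha_s=P^2p_s^2$ and $v_j^2\beta_s=Q^2q_s^2$. Therefore
$$
v_j^2(T_j-\lambda)=Q^2\sum_{s\in S_j}\left(\theta\left(\tfrac{p_s^2}{\xi_s}-p_s\right)+\tfrac{q_s^2}{\eta_s}-q_s\right),
$$
which is \eqref{f}. The same relations yield
$$
(\alpha_s,\beta_s)=\tfrac{\lambda+c_j}{\theta p(S_j)+q(S_j)}\,(\theta p_s^2,\;q_s^2).
$$
Thus $(\alpha,\beta)$ is a smooth function of the $2H$ free coordinates of $(p,q,\theta,\lambda)$. The preimage of a null set $\mathcal N$ of triples $(p,q,\theta)$ lies in the image of $\mathcal N\times\mathbb R$ under this function, so it is null.
\end{proof}

For admissible allocations
\begin{equation}\label{slack}
-\sum_j\ell_j=\theta\Big(1-\sum_s\xi_s\Big)+\Big(1-\sum_s\eta_s\Big)\ge0 .
\end{equation}
Hence $\max_jT_j\ge\lambda$, with equality at $(x^*,z^*)$.

\subsection{Exact order of the integer loss}
We fix the distribution of $(\alpha,\beta)$ while $m$ and $n$ vary. This keeps the eigenproblem fixed, and it means that neither stage makes a negligible contribution to the variance. Define $E=\max\{E_1,E_2,E_3,E_4\}$, where
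$$
E_1=m^{-2},\qquad
E_2=\begin{cases}k^{-2},&H>d,\\ k^{-2d/(d+1)},&H=d,\end{cases}
$$
$$
E_3=n^{-2H_*/(2H_*+1)},\qquad
E_4=\left(m/n^H\right)^{2/(2H+d-1)}.
$$

\begin{theorem}\label{main}
Let $H\ge2$ and let $(\alpha,\beta)$ have an absolutely continuous distribution on $(0,\infty)^{2H}$. For integers $n\ge m\ge H$ the integer loss $\Delta$ is of exact order $E$, in the sense of \eqref{order}.

If $H_1,\ldots,H_d$ are not all equal, then
$$E=\max\left\{m^{-2},\;k^{-2},\;n^{-2H_*/(2H_*+1)}\right\}.$$
\end{theorem}

\begin{proof}
\emph{Step 1. Reduction.} By Proposition \ref{id} the numbers $t_s$ are almost surely distinct. Choose a compact set of pairs $(\alpha,\beta)$, of probability at least $1-\delta/3$, on which they are distinct. Let $\mathcal K$ be the corresponding compact set of triples $(p,q,\theta)$. On these sets $p_s$, $q_s$, $\theta$, $Q^2/v_j^2$ and $|t_s-t_{s'}|$, $s\ne s'$, are bounded away from $0$ and $\infty$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below depend only on these bounds and on $H$.

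Let $F$ be the minimum of $\max_jf_j$ over admissible integer allocations. It depends on the population only through $(p,q,\theta)$, and $\Delta\asymp F$. By absolute continuity it suffices to show that the subsets $\{F\le E/C\}$ and $\{F>CE\}$ of $\mathcal K$ have Lebesgue measure tending to $0$ as $C\to\infty$, uniformly in $m,n$. Note that $E\le1$.

\medskip
\emph{Step 2. Lower bound.} Let $\varepsilon=\sigma E$ with $\sigma$ small, and suppose that an admissible integer allocation has all $f_j\le\varepsilon$. Sum \eqref{f} over $j$, and use \eqref{slack} and $\xi_s,\eta_s\le1$. This gives
\begin{equation}\label{near}
|\xi_s-p_s|,\ |\eta_s-q_s|\lesssim\sqrt\varepsilon,\qquad 1-\sum_s\xi_s\lesssim\varepsilon,\qquad1-\sum_s\eta_s\lesssim\varepsilon .
\end{equation}
Since $\ell_j\ge-\varepsilon$ and $\sum_j\ell_j\le0$, we also have
\begin{equation}\label{thin}
|\ell_j|\le d\varepsilon,\qquad j=1,\ldots,d .
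\end{equation}
As $z_s/k=\eta_s/\xi_s$, for small $\sigma$ it follows that $|z_s/k-t_s|\lesssim\sqrt\varepsilon$. In particular $z_s\asymp k$, and $|z_s-z_{s'}|\asymp k$ for $s\ne s'$. We bound the measure of the triples for which such an allocation exists, according to which term attains the maximum in $E$.

(a) $E=E_1$. A coordinate $p_s$ is within $O(\sqrt\varepsilon)$ of a multiple of $1/m$. The measure is $\lesssim m\sqrt\varepsilon=\sqrt\sigma$.

(b) $E=E_2$ and $H>d$. For fixed $p$, a coordinate $q_s$ is within $O(\sqrt\varepsilon)$ of one of $O(k)$ numbers $p_sz_s/k$. The measure is $\lesssim k\sqrt\varepsilon=\sqrt\sigma$.

(c) $E=E_2$ and $H=d$. Identify strata with subpopulations. We have the identity
$$\ell_j=(\theta+z_j/k)(\xi_j-p_j)+(p_jz_j/k-q_j).$$
Hence \eqref{near} and \eqref{thin} give
$$
|p_jz_j/k-q_j|\lesssim\sqrt\varepsilon,\qquad\Big|\sum_j\frac{p_jz_j/k-q_j}{\theta+z_j/k}\Big|\lesssim\varepsilon .
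$$
Fix one of the $O(k^d)$ possible vectors $z$. The first condition implies $|\sum_jp_jz_j/k-1|\lesssim\sqrt\varepsilon$. Since $|z_1-z_2|\asymp k$, this confines $p$ to a set of measure $O(\sqrt\varepsilon)$. Given $p$ and $\theta$, each of $q_3,\ldots,q_d$ lies in an interval of length $O(\sqrt\varepsilon)$. Given these too, $q_1+q_2$ is fixed. The second condition then confines $q_1$ to an interval of length $O(\varepsilon)$, again because $|z_1-z_2|\asymp k$. The total measure is $\lesssim k^d\varepsilon^{(d+1)/2}=\sigma^{(d+1)/2}$.

(d) $E=E_3$. If $d=1$, then $E_3^{2H+1}=E_1E_4^{2H}$, which forces $E=E_1$, and (a) applies. Let $d\ge2$ and $H_j=H_*$. Then $p_s,q_s$, $s\in S_j$, can be taken among the free coordinates. There are $O(n^{H_*})$ choices of $(x_s,z_s)_{s\in S_j}$. For each of them, \eqref{near} confines $2H_*-1$ of these coordinates to intervals of length $O(\sqrt\varepsilon)$. Given these and $\theta$, \eqref{thin} confines the last one to an interval of length $O(\varepsilon)$. The total measure is $\lesssim n^{H_*}\varepsilon^{H_*+1/2}=\sigma^{H_*+1/2}$.

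(e) $E=E_4$. If $E_4>1/m$, then
$$E_4^{(2H+d-1)/2}=m^{1-H}k^{-H}<E_4^{H-1}k^{-H}.$$
This gives $E_4<k^{-2H/(d+1)}\le E_2$, which is impossible. So $\varepsilon\le1/m$, and by \eqref{near} the sum $\sum_sx_s$ has $O(1)$ possible values.

We count the allocations which nearly exhaust both budgets. Label two of the strata $1$ and $2$. There are $O(n^{H-2})$ choices of $(x_s,z_s)$ in the other strata, and then $O(1)$ choices of $m'=x_1+x_2$. Put $w=z_1-z_2$, so that $0<|w|\lesssim k$. By \eqref{near} the integer
$$x_1w+m'z_2=x_1z_1+x_2z_2$$
lies in a given interval of length $O(En)$. It is a multiple of $G=\gcd(w,m')$, so it has $O(En/G+1)$ possible values. Each value determines $x_1$ modulo $m'/G$, and $x_1$ then determines $z_2$. Hence each $w$ gives $O(En+G)$ pairs $(x_1,z_2)$.

The sum of $G$ over $0<|w|\lesssim k$ is at most $O(k)$ times the number of divisors of $m'$. By the divisor bound (Hardy and Wright (1979), Th.~315) that number is $\lesssim n^{1/(2H_*+1)}=E_3n\le En$. So the number of allocations is
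$$\lesssim n^{H-2}\,k\,En=En^H/m .$$
Each of them confines $p$ to a set of measure $O(\varepsilon^{(H-1)/2})$. Given $p$ and $\theta$, it confines $q$ to a set of measure $O(\varepsilon^{(H-d)/2}\varepsilon^{d-1})$. Here we use \eqref{near} for all but one stratum of each subpopulation and \eqref{thin} for $j<d$. The total measure is
$$\lesssim\varepsilon^{(2H+d-3)/2}En^H/m=\sigma^{(2H+d-3)/2}.$$

In all cases the measure tends to $0$ with $\sigma$.

\medskip
\emph{Step 3. Upper bound: a lattice problem.} Let $\rho=K\sqrt E$, where $K$ is large. We show that $F\lesssim\rho^2$ outside a set of measure $O(K^{-3})$. The allocation $x_s=\lfloor m/H\rfloor$, $z_s=\lfloor k\rfloor$ gives $F\lesssim1$. We may therefore assume that $\rho$ is below a small constant not depending on $K$.

Use the variables $u_s=x_s/m-p_s$ and $\zeta_s=z_s/k-t_s$. Then $\eta_s-q_s=t_su_s+p_s\zeta_s+u_s\zeta_s$. With $g_s=\theta+t_s$ we get
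$$
\ell_j=L_j+\sum_{s\in S_j}u_s\zeta_s,\qquad L_j=\sum_{s\in S_j}(g_su_s+p_s\zeta_s).
$$
In the space $V=\{(u,\zeta):\sum_su_s=0\}$ consider the convex body
$$
\mathcal B=\{|u_s|\le\rho,\ |\zeta_s|\le\rho,\ |L_j|\le\rho^2\ \text{ for all }s,j\}.
$$
Integer vectors $(x,z)$ with $\sum_sx_s=m$ form, in these variables, a translate of the lattice
$$\Gamma=\Big\{(x/m,\,z/k):\ x,z\in\mathbb Z^H,\ \sum_sx_s=0\Big\}.$$

Suppose that every translate of $\mathcal B$ in $V$ meets $\Gamma$. Shifting $\mathcal B$ by $-3\rho^2/p_s$ in each coordinate $\zeta_s$, we find an integer $(x,z)$ with $\sum_sx_s=m$ and
$$|u_s|\le\rho,\qquad|\zeta_s|\le2\rho,\qquad|L_j+3H_j\rho^2|\le\rho^2 .$$
As $\rho$ is small, $\xi_s$ and $\eta_s$ are positive and bounded away from $0$. The allocation is admissible, because
$$\sum_s\eta_s-1=\sum_j\ell_j\le(-3H+d+2H)\rho^2\le0 .$$
By \eqref{f} all $f_j\lesssim\rho^2$, as required.

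Suppose now that some translate of $\mathcal B$ misses $\Gamma$. We use Khinchine's flatness theorem, see Kannan and Lov\'asz (1988): \emph{For each dimension there is a constant $W$ such that, if a convex body contains no point of a full-rank lattice, then some non-zero linear functional, integer-valued on the lattice, varies by at most $W$ on the body.}

In our case the functional is $\sum_s(m\mu_su_s+k\nu_s\zeta_s)$ with $\mu,\nu\in\mathbb Z^H$, and its maximum on $\mathcal B$ is at most $W$. Put $R=W/\rho$. By linear programming duality there are real numbers $\tau_0,\tau_1,\ldots,\tau_d$ such that, for $j\ge1$ and $s\in S_j$,
\begin{equation}\label{dual}
|\tau_j|\le R/\rho,\qquad|m\mu_s-\tau_0-\tau_jg_s|\le R,\qquad|k\nu_s-\tau_jp_s|\le R .
\end{equation}
Adding the same integer to all $\mu_s$ does not change the functional on $V$. So we may assume that $|\tau_0|\le m/2$, and still $(\mu,\nu)\ne0$. It remains to show that such a solution of \eqref{dual} rarely exists.

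\medskip
\emph{Step 4. Upper bound: flat directions are rare.} The map $(p,q,\theta,r)\mapsto(rp,rg)$, $r>0$, is a diffeomorphism onto an open subset of $\mathbb R^{2H}$. Indeed, it is inverted using $\sum_sp_s=1$, $\theta=\sum_sp_sg_s-1$ and $q_s=p_s(g_s-\theta)$. If \eqref{dual} is solvable for $(p,g)$, then it is solvable for $(rp,rg)$, $r\in[1,2]$, with $\tau_j/r$ in place of $\tau_j$ for $j\ge1$.

At the cost of a constant factor we may therefore treat all $p_s$ and $g_s$ as independent and uniform on a fixed compact interval in $(0,\infty)$. We have to bound the probability that \eqref{dual} is solvable and $|g_s-g_{s'}|\gtrsim1$ for all $s\ne s'$.

Since $E\ge\max(m^{-2},k^{-2})$, we have $R\le(W/K)\min(m,k)$. For large $K$, \eqref{dual} has the following consequences.
\begin{enumerate}
\item[(i)] If $\nu$ is not identically zero on $S_j$, then $|\tau_j|\gtrsim k$. Otherwise $|\tau_j|\lesssim R$.
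\item[(ii)] If $\mu$ is not identically zero on $S_j$, then $|\tau_j|\gtrsim m$, since $|m\mu_s-\tau_0|\ge m/2$ when $\mu_s\neq0$. By (i), $\nu$ is then not identically zero on $S_j$. We say that such $j$ is of \emph{type I}.
\item[(iii)] If $\mu$ is identically zero on $S_j$ and $\nu$ is not, then $|\tau_0|\asymp|\tau_j|\gtrsim k$. Moreover $H_j=1$, since two strata would give $|\tau_j||g_s-g_{s'}|\le2R$. We say that such $j$ is of \emph{type II}.
\end{enumerate}
Round $\tau_0,\ldots,\tau_d$ to multiples of $R$. These size estimates survive, and \eqref{dual} holds with $O(R)$ in place of $R$. There are now $O(1/\rho)$ possible values of each $\tau_j$, $j\ge1$.

If $y$ is uniform on our interval, the probability that $\tau y$ is within $O(R)$ of a given translate of $M\mathbb Z$ is $\lesssim R/M+R/|\tau|$. Fix $\tau_0$. Summing over $\tau_j$, the probability that the inequalities for $S_j$ have a solution of type I is
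$$
\lesssim\pi_j:=\rho^{-1}(R/m)^{H_j}(R/k)^{H_j}\asymp\rho^{-2H_j-1}n^{-H_j}.
$$
For type II there are $O(|\tau_0|/R)$ values of $\tau_j$, and each has probability $\lesssim(R/|\tau_0|)(R/k)$. So the probability is $\lesssim R/k$. For fixed $\tau_0$, the events just bounded involve disjoint sets of variables for different $j$, and so they are independent. Three cases remain.

\emph{Some $i$ is of neither type.} Then $\mu$ and $\nu$ vanish on $S_i$, so $|\tau_i|\lesssim R$ and $|\tau_0|\lesssim R$. There are $O(1)$ values of $\tau_0$, and by (iii) no index is of type II. Since $(\mu,\nu)\ne0$, some $j$ is of type I. As $R^2\le n$, the probability is
$$\lesssim\max_j\pi_j\lesssim\rho^{-2H_*-1}n^{-H_*}\le K^{-2H_*-1},$$
where we used $E\ge E_3$.

\emph{Every index is of type I or II, and one is of type I.} Then $R/\rho\gtrsim m$. Hence $R/k\lesssim\pi_j$ whenever $H_j=1$. There are $O(m/R)=O(m\rho)$ values of $\tau_0$. The probability is
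$$\lesssim m\rho\prod_j\pi_j\asymp m\,n^{-H}\rho^{-(2H+d-1)}\le K^{-(2H+d-1)},$$
where we used $E\ge E_4$.

\emph{Every index is of type II.} Then $H=d$ and $|\tau_0|\lesssim R/\rho$. The probability is
$$\lesssim\rho^{-1}(R/k)^d\asymp\rho^{-d-1}k^{-d}\le K^{-d-1},$$
where we used $E\ge E_2$.

All three bounds are $O(K^{-3})$. This proves the first assertion.

\medskip
\emph{Step 5. Unequal numbers of strata.} Let $H\ge dH_*+1$, so that $E_2=k^{-2}$, and put $e=\max(E_1,E_2,E_3)$. Then $en\ge1$ and $(en)^{H_*}\sqrt e\ge1$. Hence
$$
e^{(2H+d-1)/2}\,\frac{n^H}m=\big((en)^{H_*}\sqrt e\,\big)^d\,\frac{(en)^{H-dH_*}}{m\sqrt e}\ge k\sqrt e\ge1,
$$
that is, $E_4\le e$.
\end{proof}

The allocation found in Step 3 may be many units away from $(x^*,z^*)$. This cannot be avoided.

\begin{proposition}\label{local}
In the setting of Theorem \ref{main} let $d\ge2$, and fix $K_0\ge1$ and $\delta>0$. There is $C$, not depending on $m,n$, such that the following holds with probability at least $1-\delta$. Every admissible integer allocation with $|x_s-x_s^*|\le K_0$ and $|z_s-z_s^*|\le K_0$ for all $s$ satisfies
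$$\max_jT_j-\lambda\ge\frac1{C\min(m,k)} .$$
\end{proposition}

\begin{proof}
Restrict to $\mathcal K$ as in Step 1, and let the constants depend also on $K_0$. Take $p_s,t_s$, $s\in S_1$, among the free coordinates and fix $\theta$. There are $O(n^{H_1})$ choices of $(x_s,z_s)_{s\in S_1}$. Each confines these coordinates to a box with $H_1$ sides of length $O(1/m)$ and $H_1$ sides of length $O(1/k)$.

The function $\ell_1$ is affine in each $p_s$, with slope $-(\theta+t_s)$, and in each $t_s$, with slope $-p_s$. If all $f_j\le\varepsilon$, then \eqref{thin} lets us replace a longest side of the box by an interval of length $O(\varepsilon)$. The total measure is thus $\lesssim\varepsilon\min(m,k)$.
\end{proof}

\begin{remark}
Each $E_i$ is at most $\min(m,k)^{-6/5}$. For $E_4$ this follows from $(4H-2)/(2H+d-1)\ge(4H-2)/(3H-1)\ge6/5$. So for $d\ge2$ the distance between the integer optimum and $(x^*,z^*)$ tends to infinity in probability as $\min(m,k)\to\infty$.
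\end{remark}

\begin{remark}
The exceptional set cannot be removed from the upper bound either. Suppose that all subpopulations and all strata are alike, so that $p_s=q_s=1/H$. For small $\varepsilon$, \eqref{near} and $\eta_s-q_s=u_s+\zeta_s/H+u_s\zeta_s$ give $|\sum_sz_s-Hk|\lesssim\varepsilon k$. If $Hk$ is at distance at least $1/4$ from the integers, then $\Delta\gtrsim1/k$.
\end{remark}

\subsection{Small takes}
If $k$ stays bounded, Theorem \ref{main} says that the loss does not vanish, however large $m$ is. The relevant question is then the size of the constant. We measure it by the increase of the budgets needed to restore the precision $\lambda$. In this subsection nothing is random, and $m,n$ may be any positive numbers. For integers $r\ge1$ put
$$
\kappa_r=\frac{(\sqrt r+\sqrt{r+1})^2}{4\sqrt{r(r+1)}} .
$$
This sequence decreases from $\kappa_1=(4+3\sqrt2)/8$, and $\kappa_r-1\sim1/(16r^2)$.

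Constants of this kind are familiar from rounding at geometric means under one cost, as in Cameron's rule or in the power-of-two policies of Roundy (1985). The next theorem obtains the factor for both budgets at once.

\begin{theorem}\label{sharp}
Assume that $z_s^*\ge r$ for all $s$. Then there is an integer allocation with $T_j\le\lambda$ for all $j$ and
$$
\sum_sx_s\le\kappa_rm+H,\qquad\sum_sx_sz_s\le\kappa_rn+\max_sx_s^*+\sum_s(z_s^*+1).
$$

Conversely, let $B_s/A_s=k=\sqrt{r(r+1)}$ for all $s$. Then all $z_s^*\ge r$, and every allocation with integer takes and $\max_jT_j\le\lambda$ has $\sum_sx_s\ge\kappa_rm$ or $\sum_sx_sz_s\ge\kappa_rn$.
\end{theorem}

\begin{proof}
Let $V_s=(A_s+B_s/z_s^*)/x_s^*$ be the contribution of stratum $s$ to \eqref{T}. With take $z$, the same contribution requires
$$X_s(z)=(A_s+B_s/z)/V_s\ \text{ PSU's},\qquad Y_s(z)=(A_sz+B_s)/V_s\ \text{ SSU's}.$$
Fix $s$, and put $\vartheta=A_s/(x_s^*V_s)\in(0,1)$ and $y=z/z_s^*$. Then
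$$
\frac{X_s(z)}{x_s^*}=1+(1-\vartheta)\left(\tfrac1y-1\right),\qquad\frac{Y_s(z)}{x_s^*z_s^*}=1+\vartheta(y-1).
$$
Let $l_s=\lfloor z_s^*\rfloor$, and let $y_1\le1<y_2$ correspond to the takes $l_s$ and $l_s+1$. The first ratio is at least the second at $y_1$, and is smaller at $y_2$. So for some mixture of the two takes both ratios have the same mean, say $1+\omega$. Both $y_1$ and $y_2$ satisfy
$$(y-1)+y_1y_2\left(\tfrac1y-1\right)=(y_2-1)(1-y_1).$$
Taking means, with $\gamma=\sqrt{y_1y_2}$, we get
$$\omega\left(\tfrac1\vartheta+\tfrac{\gamma^2}{1-\vartheta}\right)=(y_2-1)(1-y_1)\ge0 .$$
The bracket is at least $(1+\gamma)^2$. Therefore
$$
1+\omega\le\frac{y_1+y_2+2\gamma}{(1+\gamma)^2}\le\frac{(\sqrt{y_1}+\sqrt{y_2})^2}{4\gamma}=\kappa_{l_s}\le\kappa_r .
$$
Thus mixtures exist whose mean totals are at most $\kappa_rm$ and $\kappa_rn$.

We now remove the mixtures. Raising a take from $l_s$ to $l_s+1$ saves $B_s/(V_sl_s(l_s+1))$ PSU's and costs $A_s/V_s\le x_s^*$ SSU's. Start from the takes $l_s$, and raise them in decreasing order of $B_s/(A_sl_s(l_s+1))$ until $\sum_sX_s\le\kappa_rm$. If the last raise were made only fractionally, this would be the cheapest way, in SSU's, to bring the mean number of PSU's down to $\kappa_rm$. It would therefore use at most $\kappa_rn$ SSU's. Completing the last raise adds at most $\max_sx_s^*$. Finally put $x_s=\lceil X_s(z_s)\rceil$. This adds at most one PSU and $z_s^*+1$ SSU's in each stratum, and it does not increase any $T_j$.

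For the converse, note that $\alpha=\beta$. Hence $p=q$, $\theta=1$ and $z_s^*=k$. The inequality $\sum_jf_j\le0$ reads $\sum_sp_s^2(1/\xi_s+1/\eta_s)\le2$. For integer $z_s$ we have $(z_s-r)(z_s-r-1)\ge0$, and so
$$
\left(\tfrac1{\xi_s}+\tfrac1{\eta_s}\right)(\xi_s+\eta_s)=2+\tfrac{z_s}k+\tfrac k{z_s}\ge2+\tfrac{2r+1}k=4\kappa_r .
$$
The Cauchy--Schwarz inequality now gives $\sum_s\xi_s+\sum_s\eta_s\ge2\kappa_r$.
\end{proof}

\begin{remark}
For $H$ strata with equal shares $p_s=q_s=1/H$, the additive terms are a fraction $O(1/H+H/m)$ of the budgets. This can be arbitrarily small, so $\kappa_r$ cannot be replaced by a smaller number.
\end{remark}

The construction above needs one eigenproblem and one sort. Exact optimization is much harder.

\begin{proposition}\label{np}
Given rational data and a rational $T$, it is NP-hard to decide whether some admissible integer allocation has $\max_jT_j\le T$. This holds even if all $H_j=1$.
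\end{proposition}

\begin{proof}
We reduce from the partition problem, see Karp (1972). Given positive integers $e_1,\ldots,e_d$ with sum $2N$, put $A_j=B_j=2e_j$, $m=7N$ and $n=10N$. Let all $c_j$ equal some $c\in[0,1)$, and let $T=1-c$. Then $T_j\le T$ means $x_j\ge2e_j(1+1/z_j)$, and this implies
$$2x_j+x_jz_j\ge2e_j(3+z_j+2/z_j)\ge12e_j .$$
Equality holds only for $(x_j,z_j)=(4e_j,1)$ or $(3e_j,2)$. Since $2m+n=12\sum_je_j$, a solution must consist of such pairs and must exhaust both budgets. This is possible exactly when some of the $e_j$, those with $z_j=1$, sum to $N$.
\end{proof}

\subsection{Application to sampling schemes with fixed takes}
Suppose that simple random sampling without replacement is used at both stages. Let stratum $s$ have $M_s$ PSU's, whose totals have variance $D_s^2$. Let its $i$th PSU have $N_{s,i}$ SSU's, with variance $S_{s,i}^2$. If $\mathcal T_j$ is the total in $U_j$, then the squared coefficient of variation of its $\pi$-estimator is \eqref{T} with
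$$
A_s=\tfrac{M_s}{\mathcal T_j^2}\Big(M_sD_s^2-\sum_iN_{s,i}S_{s,i}^2\Big),\qquad B_s=\tfrac{M_s}{\mathcal T_j^2}\sum_iN_{s,i}^2S_{s,i}^2,\qquad c_j=\tfrac1{\mathcal T_j^2}\sum_{s\in S_j}M_sD_s^2 .
$$
This is the setting of WW, Th.~3.4, where $A_s>0$ is also assumed. The approximate variance for the Hartley--Rao scheme in WW, Th.~3.6, has the same form. Our results apply to both.

As in WW, we have not imposed $x_s\le M_s$ and $z_s\le\min_iN_{s,i}$. These constraints can only increase the loss. For small $E$, the allocation in Step 3 differs from $(x^*,z^*)$ by a relative amount $O(\sqrt E)$. So it respects the constraints whenever $(x^*,z^*)$ does so with a fixed relative margin.

\section{Numerical examples}
Take two unstratified subpopulations with $A_j=B_j=200$, $c_j=0$, $m=700$ and $n=1000$. Then $\lambda=34/35$, $x_j^*=350$ and $z_j^*=10/7$. The numbers of PSU's are already integers. If they are kept, both takes must equal $1$, and $\max_jT_j=8/7$, which is $17.6\%$ above $\lambda$. The allocation $(x_1,z_1)=(400,1)$, $(x_2,z_2)=(300,2)$ gives $T_1=T_2=1$, which is $2.9\%$ above $\lambda$. It is optimal by the inequality in the proof of Proposition \ref{np}. Thus identical subpopulations may need different designs.

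The excess $\kappa_r-1$ in Theorem \ref{sharp} falls quickly. For $r=1,2,3,5,7$ it equals $3.03\%$, $1.03\%$, $0.52\%$, $0.21\%$ and $0.11\%$.

Table 1 evaluates Theorems \ref{one} and \ref{main} and Proposition \ref{local} for $k\asymp m$.

\begin{center}
\begin{tabular}{lccc}\hline
$(H_1,\ldots,H_d)$ & one stage, & two stages, & two stages,\\
 & optimal & bounded rounding & optimal\\ \hline
$(1,1)$ & $m^{-1}$ & at least $m^{-1}$ & $m^{-6/5}$\\
$(1,1,1)$ & $m^{-1}$ & at least $m^{-1}$ & $m^{-5/4}$\\
$(1,2)$ & $m^{-1}$ & at least $m^{-1}$ & $m^{-4/3}$\\
$(2,2)$ & $m^{-1}$ & at least $m^{-1}$ & $m^{-14/9}$\\
$(2,3)$ & $m^{-1}$ & at least $m^{-1}$ & $m^{-8/5}$\\ \hline
\end{tabular}

\medskip
Table 1: Order of the integer loss for typical populations
\end{center}

The regime changes with $k$. For $(H_1,H_2)=(1,2)$ the order is $k^{-2}$ when $k\le\sqrt m$, it is $n^{-2/3}$ when $\sqrt m\le k\le m^2$, and it is $m^{-2}$ when $k\ge m^2$.

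\section{Conclusions}
In two-stage sampling the eigenvector allocation should not be rounded coordinate by coordinate. Exchanging PSU's for SSU's at constant precision removes the first-order loss for typical populations. What remains is of order $E$. Unless all subpopulations have the same number of strata, this order depends on the stratification only through the least stratified subpopulation. For small takes the same exchange gives a simple procedure whose cost, apart from additive terms, is at most $3.04\%$ of each budget.

The constants in Theorem \ref{main} depend on the number of strata, and we have not determined how. We have also not treated schemes in which the take varies between PSU's of one stratum and only the expected number of SSU's is constrained. Finally, the theorem shows that $\Delta/E$ is bounded away from $0$ and $\infty$ in probability. Whether it has a limit distribution, for instance when $k=m\to\infty$, remains open.

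\vspace{8mm}\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc B\'ar\'any, I., Larman, D.G.} The convex hull of the integer points in a large ball. {\em Math. Ann.} {\bf 312} (1998), 167--181.
\item {\sc Cameron, J.M.} The use of components of variance in preparing schedules for sampling of baled wool. {\em Biometrics} {\bf 7} (1951), 83--96.
\item {\sc Cochran, W.G.} {\em Sampling Techniques}, 3rd ed., Wiley, New York, 1977.
\item {\sc Friedrich, U., M\"unnich, R., de Vries, S., Wagner, M.} Fast integer-valued algorithms for optimal allocations under constraints in stratified sampling. {\em Comput. Statist. Data Anal.} {\bf 92} (2015), 1--12.
\item {\sc Hardy, G.H., Wright, E.M.} {\em An Introduction to the Theory of Numbers}, 5th ed., Oxford Univ. Press, 1979.
\item {\sc Kannan, R., Lov\'asz, L.} Covering minima and lattice-point-free convex bodies. {\em Ann. of Math.} {\bf 128} (1988), 577--602.
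\item {\sc Karp, R.M.} Reducibility among combinatorial problems. In: {\em Complexity of Computer Computations}, Plenum, New York, 1972, 85--103.
\item {\sc Khan, M.G.M., Weso\l owski, J.} Neyman-type sample allocation for domains-efficient estimation in multistage sampling. {\em AStA Adv. Stat. Anal.} {\bf 103} (2019), 563--592.
\item {\sc Niemiro, W., Weso\l owski, J.} Fixed precision optimal allocation in two-stage sampling. {\em Applicationes Math.} {\bf 28} (2001), 73--82.
\item {\sc Pukelsheim, F., Rieder, S.} Efficient rounding of approximate designs. {\em Biometrika} {\bf 79} (1992), 763--770.
\item {\sc Roundy, R.} 98\%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. {\em Management Sci.} {\bf 31} (1985), 1416--1430.
\item {\sc Weso\l owski, J.} Multi-domain Neyman--Tchuprov optimal allocation. {\em Statist. Trans. New Ser.} {\bf 20(4)} (2019), 1--12.
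\item {\sc Weso\l owski, J., Wieczorkowski, R.} An eigenproblem approach to optimal equal-precision sample allocation in subpopulations. {\em Comm. Statist. Theory Meth.} {\bf 46} (2017), 2212--2231. Theorem numbers refer to arXiv:1503.08686.
\item {\sc Weso\l owski, J., Wieczorkowski, R., W\'ojciak, W.} Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata. {\em Survey Meth.} {\bf 50} (2024); arXiv:2304.07034.
\item {\sc Wright, T.} The equivalence of Neyman optimum allocation for sampling and equal proportions for apportioning the U.S. House of Representatives. {\em Amer. Statist.} {\bf 66} (2012), 217--224.
\end{enumerate}
\end{document}
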